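# On the hierarchy of assets in crowded batch Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the non-ergodic steady states of the canonical batch Minority Game with $K\ge2$ assets and $S$ strategies per asset. We assume Gaussian initial biases, no incentives and a small ratio $\alpha$ of information patterns to agents, and we send the number of agents to infinity first. From generic initial conditions the market reaches a stable critical point of an explicit function of $K$ variables. It stays near that point for a time that diverges as $\alpha\to0$. If the point is non-degenerate, it stays forever at fixed small $\alpha$, and this is the case for almost every choice of payoff scales. At every stable point the $j$-th of the volatile assets attracts a fraction $2^{-S(j-1)}$ of the agents, up to an absolute constant factor. For identical assets, the symmetric high-volatility state is unstable exactly when $SK\ge6$. If moreover $S$ is large and the biases are weak, there are exactly $K!$ stable states, all non-degenerate, one for each ranking of the assets.

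## 1. Introduction

Most of what is known about the steady states of Minority Games (MGs) concerns the ergodic phase [1, 2]. There the frequencies with which agents use their strategies obey closed equations. These were found for arbitrary $S$ by Shayeghi and Coolen [3], and by De Martino, Pérez Castillo and Sherrington [4] with a method that extends to $K$ assets. The authors of [4] leave open what happens when ergodicity is broken: which observables label the steady states, and how the initial scores choose between high and low volatility. For one asset, the basic references are the small-$\alpha$ expansion of Heimel and Coolen [5] and the arguments of Marsili and Challet [6]. Bianconi et al. [7] solved the ergodic phase for two assets, and expected further assets or strategies to leave the qualitative picture unchanged. Wawrzyniak and Wiślicki [8] later saw identical markets acquire unequal populations in simulations of an on-line game with real histories, and explained this heuristically. To our knowledge, the counting idea that a dominant market captures all but a fraction $2^{-S}$ of the agents goes back to their work.

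Here we address the question of [4] rigorously for its canonical $K$-asset model, with Gaussian initial biases and small $\alpha$. The missing observables are $K$ amplitudes, one per asset, which climb an explicit function $L$. We show that generic initial conditions lead to stable critical points of $L$. Our main finding is that stability forces a geometric hierarchy of market shares, with constants independent of all parameters. In particular, when $SK\ge6$, identical assets cannot share a stable high-volatility state equally, whereas the ergodic solution gives each of them the share $1/K$.

We work with the $N$-agent dynamics directly and do not use path integrals. Writing the dynamics as subgradient descent is familiar from Welling's herding (see [9]). Our Lyapunov function is of the kind used for networks with parallel updates [10]. The static problem is related to the variance allocation problem of Paes Leme et al. [11], who give approximation algorithms and concentration properties for its global optimum. We need the structure of every stable point.

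## 2. Model definitions, steady states and the selection problem

There are $N$ agents and $K\ge2$ assets. Asset $\sigma$ has $P_\sigma$ information patterns, with $P_\sigma/N\to\alpha_\sigma\in(0,\alpha]$. Each agent has $n=SK$ *options* $q=(s,\sigma)$, each with an independent uniform strategy $a_{iq}\in\{-1,1\}^{P_\sigma}$. At each step every agent plays the option with the highest score, and $x_{iq}(t)\in\{0,1\}$ records this choice. The batch dynamics is

$$
U_{iq}(t+1)=U_{iq}(t)-\frac{\Gamma_\sigma}{\sqrt N}\,a_{iq}\cdot A_\sigma(t),\qquad A_\sigma(t)=\frac1{\sqrt N}\sum_{i,s}a_{is\sigma}\,x_{is\sigma}(t).
$$

The constants $\Gamma_\sigma>0$ are payoff scales. The model of [4] has all $\Gamma_\sigma=1$, which we write as $\Gamma=1$. The volatility and the market share of an asset are

$$
V_\sigma(t)=\frac{|A_\sigma(t)|^2}{P_\sigma},\qquad \pi_\sigma(t)=\frac1N\sum_{i,s}x_{is\sigma}(t).
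$$

The initial scores are $U_{iq}(0)=b\,\xi_{iq}+a_{iq}\cdot w_\sigma(0)$, where $b>0$ and the $\xi_{iq}$ are independent standard Gaussians. The vectors $w_\sigma(0)$ represent a common past. They are deterministic, their Euclidean norms are independent of $N$, and their largest entry tends to zero as $N\to\infty$. We call $w(0)=0$ the *standard start*. At all times

$$
U_{iq}(t)=b\,\xi_{iq}+a_{iq}\cdot w_\sigma(t),\qquad w_\sigma(t+1)=w_\sigma(t)-\Gamma_\sigma A_\sigma(t)/\sqrt N. \tag{1}
$$

Our order parameters are the amplitudes $r_\sigma(t)=|w_\sigma(t)|$.

Let $Z_q$ be further independent standard Gaussians, with density $\varphi$ and distribution function $\Psi$. Let $M_n$ be the expected maximum of $n$ of them. For $r\in\mathbb R^K$ put $\rho_\sigma=(b^2+r_\sigma^2)^{1/2}$ and

$$
F(\rho)=\mathbb E\max_{s,\sigma}\rho_\sigma Z_{s\sigma},\qquad \Phi(r)=F(\rho),\qquad L(r)=\Phi(r)-\sum_\sigma\frac{r_\sigma^2}{\Gamma_\sigma}.
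$$

Let $p_\sigma(r)$ be the probability that the maximum is attained in asset $\sigma$. Put $b_c=M_n/(2K)$.

A *steady profile* is a critical point of $L$ in $[0,\infty)^K$. It is *stable* if $\nabla^2L\preceq0$ there, and *strictly stable* if $\nabla^2L\prec0$. In a steady profile, an asset is *volatile* if $r_\sigma>0$ and *quiet* otherwise.

As in [4], the limit $N\to\infty$ is taken first. "With high probability" (w.h.p.) refers to this limit. A statement holds *on* a time interval if it holds w.h.p. at each fixed time in that interval. "Small $\alpha$" means below a threshold that may depend on all the other fixed quantities.

**Theorem 1 (selection).** *Fix $S,K,b,\Gamma$ and $\varepsilon>0$.*

*(a) For every $r(0)$ there is $t_0$ such that the following holds for small $\alpha$. Up to any fixed horizon, w.h.p. $r(t)$ is within $\varepsilon$ of a steady profile at all but at most $t_0$ times.*

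*(b) For almost every $r(0)$ there are a stable profile $r^*$ and a time $t_0$ such that, for each finite $t_1$ and small $\alpha$, we have $|r(t)-r^*|\le\varepsilon$ on $[t_0,t_1]$. If $r^*$ is strictly stable, this holds on $[t_0,\infty)$. For almost every $\Gamma$, all stable profiles are strictly stable.*

*(c) Take $\Gamma=1$ and the standard start. If $b>b_c$, then $|r(t)|\le\varepsilon$ on $[0,\infty)$ for small $\alpha$. If $b<b_c$, the conclusions of (b) about $r(t)$ hold after a delay $t_\alpha=O(\ln(1/\alpha))$, for all $(\alpha_\sigma)\in(0,\alpha]^K$ outside a set of relative volume $\varepsilon$. The stable profile $r^*$ is then non-zero and depends on $(\alpha_\sigma)$.*

The profile determines the observables. Write $\delta=(\alpha\ln(1/\alpha))^{1/2}$.

**Proposition 2.** *Let $\alpha$ be small, and suppose $|r(t)-r^*|\le\varepsilon\le1$ on a window of $\tau$ steps, with $r^*$ steady. On that window,*

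$$
\sqrt{\alpha_\sigma V_\sigma}=2r^*_\sigma/\Gamma_\sigma+O(\varepsilon+\delta),\qquad \pi_\sigma=p_\sigma(r^*)+O(\varepsilon+\delta).
$$

*Moreover, w.h.p. all but a fraction $O(\tau(\varepsilon+\delta))$ of the agents alternate between two options, which may coincide. Up to $O(\varepsilon+\delta)$, the empirical law of two consecutive choices is the law of*

$$
(q_+,q_-),\qquad q_\pm=\arg\max_{q=(s,\sigma)}\,(b\,\xi_q\pm r^*_\sigma Z_q).
$$

Thus a volatile asset has volatility of order $1/\alpha_\sigma$. Up to the stated errors, the fractions $\phi_a$ of agents using $a$ options during the window are $\phi_1=\mathbb P(q_+=q_-)$, $\phi_2=1-\phi_1$, and $\phi_a=0$ for $a\ge3$. Such alternation is seen in the single-asset simulations of [3].

Put $\ell=\sqrt{\ln 2S}$. The symbol $\asymp$ denotes equality up to an *absolute* constant factor.

**Theorem 3 (hierarchy).** *Take any $S,K,b,\Gamma$ and any stable profile. Label the assets so that $r_1\ge\dots\ge r_K$, and let $k$ of them be volatile. For every $j\le k$,*

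$$
p_j\asymp2^{-S(j-1)},\qquad \rho_j\asymp\Gamma_j\,\ell\,2^{-S(j-1)},
$$

*except that the lower bound on $\rho_j$ is not asserted when $S=1$ and $j=K$. If $\Gamma=1$ and $k\ge1$, then, with $C$ absolute,*

$$
\min\Big\{K-1,\ \frac1S\log_2\frac1{4Kb}\Big\}\le k\le1+\frac1S\log_2\frac{C\ell}{b}.
$$

**Corollary 4 (condensation).** *There is an absolute $c>0$ with the following property. In Theorem 1(c), for $b<b_c$, small $\varepsilon$ and non-exceptional $(\alpha_\sigma)$, we have $\max_\sigma\pi_\sigma(t)\ge c$ on $[t_\alpha+t_0,\infty)$. Strict stability is not needed.*

For $b>b_c$ all shares are close to $1/K$. So for large $K$ the transition at $b_c$ is discontinuous in the limit $\alpha\to0$.

**Theorem 5 (identical assets).** *Let $\Gamma=1$.*

*(a) For $b<b_c$ there is exactly one non-zero steady profile with equal amplitudes. It is stable if and only if $SK\le5$.*

*(b) There is an absolute $S_0$ such that, for $S\ge S_0$ and $b\le2^{-SK}$, there are exactly $K!$ stable profiles. They are strictly stable and are permutations of one another. Uniformly in $j$ and $K$,*

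$$
p_j=2^{-S(j-1)}\big(1+O(2^{-S/3})\big),\qquad r_j=\tfrac12M_S\,2^{-S(j-1)}\big(1+O(2^{-S/3})\big).
$$

In case (b), Theorem 1(c) applies on an infinite time interval. The unmodified model of [4] then ranks its assets and keeps that ranking forever.

## 3. Reduction to $K$ order parameters

In Sections 3 and 4, constants may depend on $S,K,b,\Gamma$, and $\alpha$ is small.

Let $P=\sum_\sigma P_\sigma$, and define the $Nn\times P$ matrix $\mathcal A$ by $(\mathcal Aw)_{iq}=a_{iq}\cdot w_\sigma$. Let $x(w)$ be the vector of choices when the scores are $b\xi+\mathcal Aw$, with ties broken in a fixed order. Put

$$
g(w)=\mathcal A^{\mathsf T}x(w)/N,\qquad \bar g(w)=\mathbb E\,g(w),\qquad e=g-\bar g .
$$

Then (1) reads $w(t+1)=w(t)-\Gamma g(w(t))$.

We use a standard bound [12]: an $m\times P$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt P+z)$ with probability at least $1-2e^{-z^2}$. In particular $\|\mathcal A\|^2\le CN$ w.h.p., and $\mathbb E\|\mathcal A\|^2\le CN$.

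**Lemma 6.** *With high probability,*

$$
\sup_w|e(w)|\le C\delta,\qquad \sup_{|w|\le\alpha^{1/4}}|e(w)-e(0)|\le C\alpha^{1/2+1/13}.
$$

*Also, uniformly in $w,w',q,q'$, the fraction of agents choosing $q$ at $w$ and $q'$ at $w'$ is within $C\delta$ of its mean.*

*Proof.* We use symmetrisation, the maximal inequality for finitely many Rademacher sums, and the Efron–Stein inequality [13].

The vector $x(w)$ is determined by the position of $w$ relative to $N\binom n2$ affine hyperplanes in $\mathbb R^P$. It therefore takes at most $(CN/P)^P\le e^{CN\delta^2}$ values. Put $f_i(w,v)=\sum_qx_{iq}(w)(\mathcal Av)_{iq}$, so that $v\cdot g(w)=N^{-1}\sum_if_i$. Symmetrise over the agents, and restrict $v$ to a $\frac12$-net of the unit sphere with at most $5^P$ points. This gives

$$
\mathbb E\sup_w|e(w)|\le C\delta\,\mathbb ER/\sqrt N,\qquad R^2=\sup_{w,\,|v|=1}\sum_if_i(w,v)^2\le\|\mathcal A\|^2. \tag{2}
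$$

Resampling agent $i$ lowers the supremum by at most $(|f_i|+|f_i'|)/N$, evaluated at the original maximiser. By Efron–Stein the variance of the supremum is $O((\mathbb E\|\mathcal A\|^2+N)/N^2)=O(1/N)$. This proves the first bound. The statement on pairs of choices follows in the same way, with indicators in place of $f_i$.

For the second bound, use $f_i(w,v)-f_i(0,v)$ and put $\eta=\alpha^{1/6}$. Suppose agent $i$ chooses differently at $0$ and at $w$. Then either the gap between the two best scores at $0$ is at most $\eta$, or $\max_q|(\mathcal Aw)_{iq}|\ge\eta/2$. W.h.p., for all $|w|\le\alpha^{1/4}$, there are at most $CN(\eta+\alpha^{1/2}/\eta^2)\le CN\eta$ such agents.

By a union bound, w.h.p. every restriction of $\mathcal A$ to that many agents has squared norm at most $CN\eta\ln(1/\eta)$. The exceptional event contributes $o(1)$ to $\mathbb ER/\sqrt N$. Hence (2) gives the bound $C\alpha^{1/2+1/12}\ln(1/\alpha)$ in mean, and Efron–Stein applies as before. ∎

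Since the strategies are binary, we must also show that no single pattern dominates.

**Lemma 7.** *For each fixed $t$, $\|w(t)\|_\infty\to0$ in probability.*

*Proof.* Let $\gamma_t(\eta)$ be the fraction of agents whose two best scores at time $t$ differ by at most $\eta$. Fix all strategies, and the biases of all agents other than $i$. Then $w(t)$ depends on $\xi_i$ only through the first $t$ choices of agent $i$. So it is one of at most $n^t$ vectors that do not depend on $\xi_i$. A union bound and the bounded density of $\xi_i$ give $\mathbb E\gamma_t(\eta)\le Cn^t\eta$.

On the event $\|\mathcal A\|^2\le CN$, counting the agents who change their choice, as in Lemma 6, gives

$$
|g(\tilde w)-g(w(t))|\le C\big(\gamma_t(\eta)^{1/2}+|\tilde w-w(t)|/\eta\big)\quad\text{for all }\tilde w.
$$

For each coordinate $\mu$ of $w$, let $w^{(\mu)}(t)$ follow the same dynamics with that coordinate held at zero. Its choices are independent of column $\mu$ of $\mathcal A$. By Hoeffding's inequality, w.h.p. $|g^\mu(w^{(\mu)}(t))|\le N^{-1/4}$ for all $\mu$. Hence $D_t=\max_\mu|w^{(\mu)}(t)-w(t)|$ satisfies

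$$
D_{t+1}\le D_t+C\big(\gamma_t(\eta)^{1/2}+D_t/\eta+N^{-1/4}\big),\qquad D_0=\|w(0)\|_\infty .
$$

Let $N\to\infty$ and then $\eta\to0$. By induction $D_t\to0$ in probability. Finally, $\|w(t)\|_\infty\le D_t$. ∎

Now let $\Lambda(u)=\mathbb E\max_q(b\xi_q+u_q)$ for $u\in\mathbb R^n$. Subscripts on $\Lambda$ and $F$ denote partial derivatives. All derivatives of $\Lambda$ of positive order are bounded. We have $\Phi(r)=\mathbb E\Lambda(rZ)$, where $(rZ)_{s\sigma}=r_\sigma Z_{s\sigma}$. Gaussian integration by parts gives

$$
\partial_\sigma\Phi=m_\sigma r_\sigma,\qquad m_\sigma(r)=\sum_{q=(s,\sigma)}\mathbb E\Lambda_{qq}(rZ)=F_\sigma/\rho_\sigma ,
$$

where the sum is over $s$.

For deterministic $w$, put $u_q=a_q\cdot w_\sigma$. Then $\bar g^\mu_\sigma=\sum_s\mathbb E[a_q^\mu\Lambda_q(u)]$. Averaging over $a_q^\mu$ turns each term into $w_\sigma^\mu\,\mathbb E\Lambda_{qq}(u)+O((w^\mu_\sigma)^2)$. By the $L^1$ Berry–Esseen bound [14], $u_q$ is within Wasserstein distance $C\|w\|_\infty$ of $|w_\sigma|Z_q$. Thus $\bar g_\sigma=m_\sigma w_\sigma+O(\|w\|_\infty|w|)$.

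At fixed $t$, $|w(t)|$ is bounded w.h.p. Lemma 7 therefore gives

$$
g_\sigma(w(t))=m_\sigma(r(t))\,w_\sigma(t)+e_\sigma(w(t))+o(1). \tag{3}
$$

Define $T(r)=\Gamma\nabla\Phi(r)-r$, and let $\hat T(r)$ be its coordinatewise absolute value. By (3) and Lemma 6,

$$
|r(t+1)-\hat T(r(t))|\le C\delta\quad\text{on }[0,\infty). \tag{4}
$$

The constant does not depend on $t$.

## 4. Selection of the steady state

### 4.1. The limiting map

The function $\Phi$ is real-analytic and even in each coordinate. Hence $T$ commutes with sign changes, and the orbits of $\hat T$ are the absolute values of orbits of $T$. Both maps are Lipschitz.

The Hessian of $\Lambda$ is a graph Laplacian with positive weights, so its kernel consists of the constant vectors. For $y\ne0$ the vector $yZ$ is almost surely non-constant. It follows that $\nabla^2\Phi\succ0$.

For $y=T(r)$ we have $y+r=\Gamma\nabla\Phi(r)$ and $y-r=\Gamma\nabla L(r)$. The first relation gives

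$$
L(y)-L(r)=\Phi(y)-\Phi(r)-\nabla\Phi(r)\cdot(y-r). \tag{5}
$$

On compact sets the right side is at least $c|y-r|^2$. Since $\Phi$ grows at most linearly, the superlevel sets of $L$ are compact.

**Lemma 8.** *Every orbit of $\hat T$ converges to a steady profile. For almost every starting point, the limit is stable.*

*Proof.* A bounded sequence $y_t$ converges if, for some analytic $L$, it satisfies $L(y_{t+1})-L(y_t)\ge c|\nabla L(y_t)||y_{t+1}-y_t|$, and $L$ increases strictly whenever $y_t$ moves [15, Theorem 3.2]. By (5) this applies to the orbits of $T$.

For the second claim we follow the usual saddle-avoidance argument [16]. The matrix $DT=\Gamma\nabla^2\Phi-I=I+\Gamma\nabla^2L$ is self-adjoint for the inner product $y\cdot\Gamma^{-1}y'$. Its spectrum lies above $-1$. At a critical point that is not stable, it has an eigenvalue above $1$. Let $E^u$ be the span of the corresponding eigenvectors.

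In a small closed ball around such a point, consider differences of points whose $E^u$-component is at least as long as the orthogonal component. The map $T$ preserves this cone and expands the $E^u$-component by a factor bounded away from $1$. So the set of points whose orbits stay in the ball meets each translate of $E^u$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all the unstable critical points.

It remains to see that preimages of null sets are null. Since $T(r)+r$ is bounded, $T$ is onto, by Brouwer's theorem. By Sard's theorem the analytic function $\det DT$ is not identically zero. Hence $T$ is a local diffeomorphism outside a closed null set, which suffices. ∎

### 4.2. Proof of Theorem 1(a) and (b)

Let $z$ be a regular value of $L$. By (5), $\hat T$ maps the compact set $\{L\ge z\}$ into $\{L>z\}$. Consequently,

$$
\text{for small }\delta,\text{ a sequence obeying (4) never leaves }\{L\ge z\}\text{ once inside.} \tag{6}
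$$

Regular values are dense by Sard's theorem. In particular $r(t)$ stays in a fixed compact set.

At distance more than $\varepsilon$ from the steady profiles, each step raises $L$ by some $\beta>0$, for small $\delta$. Cover the relevant range of $L$ by finitely many regular values, spaced less than $\beta$ apart. Each such step crosses one of them, and by (6) none is crossed upwards twice. This proves (a).

For (b), let $r^*$ be the limit given by Lemma 8. The statement on finite intervals follows from (4) and the Lipschitz property. If $r^*$ is strictly stable, the spectrum of $DT(r^*)$ lies in $(-1,1)$. Then $\hat T$ contracts small balls around $r^*$ in the norm $|\Gamma^{-1/2}\cdot|$. By (4), $r(t)$ never leaves such a ball once $\delta$ is small.

Finally, fix the set $\mathcal V$ of volatile assets. The steady profiles with this set solve $m_\sigma=2/\Gamma_\sigma$ for $\sigma\in\mathcal V$. By evenness, their Hessian consists of the block $(r_\sigma\partial_\tau m_\sigma)_{\sigma,\tau\in\mathcal V}$ and the diagonal entries $m_\sigma-2/\Gamma_\sigma$ for $\sigma\notin\mathcal V$. By Sard's theorem, for almost every $(\Gamma_\sigma)_{\sigma\in\mathcal V}$ the block is invertible at all solutions, which are then countable. For almost every choice of the remaining $\Gamma_\sigma$, the diagonal entries are non-zero as well. ∎

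### 4.3. The standard start: proof of Theorem 1(c)

Here $DT(0)=\lambda I$, with $\lambda=m_\sigma(0)-1=2b_c/b-1$. If $b>b_c$, the origin is strictly stable and Section 4.2 applies. Let $b<b_c$, so that $\lambda>1$ and the origin is not stable. The initial signal is smaller than $\delta$, so (4) is not enough.

Put $\Omega=g(0)=e(0)$. The choices at $w=0$ are independent of the strategies, so $|\Omega_\sigma|^2\to\alpha_\sigma/K$ in probability. Let $\zeta=\alpha^{1/2+1/13}$. We have $m_\sigma(r)=m_\sigma(0)+O(|r|^2)$. So while $|w(t)|\le\alpha^{1/4}$, equation (3) and Lemma 6 give

$$
w(t+1)=-\lambda w(t)-\Omega+O(\zeta),\qquad\text{whence}\qquad w(t)=-\frac{1-(-\lambda)^t}{1+\lambda}\,\Omega+O(\lambda^t\zeta).
$$

This is valid up to the last time $t'$ with $\lambda^{t'}\sqrt\alpha\le\alpha^{1/3}$. At that time

$$
r(t')=\lambda^{t'}\big(y^0+O(\zeta)\big),\qquad y^0_\sigma=\frac{\sqrt{\alpha_\sigma/K}}{1+\lambda}.
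$$

The linear part $\lambda I$ is expanding and has no resonances. By Poincaré's linearisation theorem [17], there is an analytic local diffeomorphism $h(r)=r+O(|r|^2)$ with $h\circ T=\lambda h$. Near the origin, $\hat T=T$ on the positive orthant. So (4) gives $h(r(t+1))=\lambda h(r(t))+O(\delta)$ there.

Both $\delta$ and $|r(t')|^2$ are $O(\lambda^{t'}\zeta)$. By induction, $h(r(t))=\lambda^t(y^0+O(\zeta))$ from $t'$ until the last time $t_\alpha$ with $\lambda^{t_\alpha}\sqrt\alpha\le c_0$, where $c_0$ is a small constant. Therefore

$$
r(t_\alpha)=y+O(\alpha^{1/13}),\qquad y=h^{-1}(\lambda^{t_\alpha}y^0).
$$

Let $(\alpha_\sigma)$ be uniform in $(0,\alpha]^K$. Then $y$ lies in a fixed ball and has a density bounded independently of $\alpha$. By Lemma 8 and Egorov's theorem, the orbits of $y$ converge uniformly to stable profiles, outside an event of probability $\varepsilon/2$.

Strictly stable profiles are isolated, hence countable. After discarding a further probability $\varepsilon/2$, only finitely many of them occur as limits. The argument of Section 4.2 now applies uniformly, starting at time $t_\alpha$. ∎

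### 4.4. Observables: proof of Proposition 2

We have $(P_\sigma/N)V_\sigma=|g_\sigma|^2$, and $m_\sigma r_\sigma^*=2r_\sigma^*/\Gamma_\sigma$ at a steady profile. So (3) gives the volatility. It also gives

$$
|w_\sigma(t+1)+w_\sigma(t)|\le\Gamma_\sigma|\partial_\sigma L(r(t))|+C\delta=O(\varepsilon+\delta).
$$

The probability over $\xi$ of choosing $q$ at scores $b\xi+u$ and $q'$ at scores $b\xi+u'$ is Lipschitz in $(u,u')$. By Lemma 6, in computing the empirical law of two choices we may therefore replace $w(t+1)$ by $-w(t)$, or $w(t+2)$ by $w(t)$, at a cost $O(\varepsilon+\delta)$.

The second replacement, summed over the window, gives the alternation. The first, with Lemma 7 and the Berry–Esseen bound, gives the law of $(q_+,q_-)$. The same argument at a single time gives $\pi_\sigma(t)=p_\sigma(r(t))+O(\delta)$ on $[0,\infty)$. ∎

## 5. The hierarchy of assets

From now on the constants $c,C$ are absolute.

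### 5.1. Proof of Theorem 3

Fix an asset $j$. Let $Y=\max_sZ_{sj}$, which has density $f=S\varphi\Psi^{S-1}$. Put

$$
J(y)=\mathbb E[Y;Y>y],\qquad \theta_\tau=\rho_j/\rho_\tau,\qquad W(y)=\prod_{\tau\ne j}\Psi(\theta_\tau y)^S.
$$

Thus $W$ is the distribution function of the best competing score, in units of $\rho_j$. The function $J$ increases on $(-\infty,0]$ from $\mathbb EY\ge0$, and then decreases to $0$. Conditioning on the competing score and differentiating in $\rho_j$, we find

$$
p_j=\int\mathbb P(Y>y)\,dW,\qquad F_j=\int J\,dW,\qquad \rho_jF_{jj}=\int y^2f\,dW. \tag{7}
$$

Suppose now that $j$ is volatile. Then $F_j=2\rho_j/\Gamma_j$, and $\partial_j^2L=(r_j/\rho_j)^2(F_{jj}-F_j/\rho_j)$. Stability therefore implies

$$
\int(y^2f-J)\,dW\le0. \tag{8}
$$

We show that this inequality forces $W$ to be nearly flat at the typical value of $Y$, and that flatness determines its height.

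*Step 1: the typical value.* Let $u$ be the larger of $2$ and the median of $Y$, and put $v=u+1/u$. Then $S(1-\Psi(u))\asymp1$, $\mathbb P(Y>u)\asymp1$ and $u\asymp\ell$. By the Mills ratio, $f\asymp S\varphi\asymp u$ on $[u,v]$. Also $J(0)\le u+S\varphi(u)\le Cu$.

For $y\ge u$ we have $J(y)\le S\varphi(y)\le2f(y)\le y^2f(y)/2$. Splitting (8) at $u$ gives

$$
\int_u^\infty y^2f\,dW\le2J(0)W(u)\le Cu\,W(u). \tag{9}
$$

Hence $F_j\le CuW(u)$. For $y\ge u$ we have $\mathbb P(Y>y)\le J(y)/u$, so $p_j\le CW(u)$. Conversely, $p_j\ge\mathbb P(Y>u)W(u)\ge cW(u)$.

If $S\ge2$, then $J\ge\min(M_S,J(u))\ge cu$ on $(-\infty,u]$, so $F_j\ge cuW(u)$. If $S=1$ and $j<K$, then $u=2$ and some $\theta_\tau\ge1$. Thus $W(0)\le W(2)/(2\Psi(2))$, and $F_j\ge\varphi(2)(W(2)-W(0))\ge cW(u)$.

Both rank laws will follow once we prove that $W(u)\asymp2^{-S(j-1)}$.

*Step 2: flatness.* Restricting (9) to $[u,v]$ gives $W(v)\le(1+C/u^2)W(u)$. Since $\ln W$ is concave, it follows that $vW'(v)/W(v)\le C$. Explicitly,

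$$
S\sum_{\tau\ne j}\omega(y_\tau)\le C,\qquad \omega(y)=\frac{y\varphi(y)}{\Psi(y)},\qquad y_\tau=\theta_\tau v. \tag{10}
$$

*Step 3: the height.* We have $0\le\ln(2\Psi(y))\le C\omega(y)$ for $0\le y\le1$, and $0\le-\ln\Psi(y)\le\omega(y)$ for $y\ge1$. So (10) gives

$$
W(u)\asymp W(v)\asymp2^{-Sd},\qquad d=\#\{\tau\ne j:\ y_\tau<1\}.
$$

Every $\tau>j$ has $y_\tau\ge v>1$, so $d\le j-1$. An asset $\tau<j$ that is not counted in $d$ has $y_\tau\in[1,v]$. Since $\omega$ decreases on $[1,\infty)$, this asset contributes at least $S\omega(v)\ge cu^2$ to (10).

Thus $j-1-d\le C/u^2$. This integer vanishes once $S$ exceeds an absolute constant, and is bounded otherwise. In both cases $S(j-1-d)\le C$, which proves $W(u)\asymp2^{-S(j-1)}$.

*Step 4: the number of volatile assets.* Let $\Gamma=1$. The upper bound on $k$ follows from $\rho_k>b$.

Suppose there are $Q=K-k\ge1$ quiet assets. Stability requires $F_\sigma\le2b$ for each of them. The sum of these $F_\sigma$ equals $\mathbb E[Z^*G(Z^*)]$, where $Z^*$ is the maximum of $SQ$ standard Gaussians and $G(y)=\prod_{\sigma\le k}\Psi(by/\rho_\sigma)^S$. Since $G$ is non-decreasing, $yG(y)\ge yG(0)$. Hence

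$$
2^{-Sk}M_{SQ}\le2Qb. \tag{11}
$$

If $Q\ge2$, then $M_{SQ}\ge M_2>1/2$, and the lower bound on $k$ follows. ∎

### 5.2. Proof of Corollary 4

By homogeneity $F=\sum_\sigma\rho_\sigma F_\sigma$, and $F_\sigma\ge0$ by (7). At a non-zero stable profile, $F_\sigma=2\rho_\sigma$ for the volatile assets. So $L(r^*)\ge\rho_1^2\ge c_1\ell^2$, by Theorem 3. For small $\varepsilon$, (6) gives $L(r(t))\ge\frac34c_1\ell^2$ on $[t_\alpha+t_0,\infty)$.

Now take any $r\ge0$. We have $\rho_\sigma\le b+r_\sigma$ and $\sum_\sigma F_\sigma\le M_n$. By Hölder's inequality, $F_\sigma\le\|Y_+\|_4\,p_\sigma^{3/4}\le C\ell\,p_\sigma^{3/4}$. Therefore

$$
L(r)\le bM_n+\tfrac14\sum_\sigma F_\sigma^2\le\frac{\ln(SK)}K+C\ell^2\big(\max_\sigma p_\sigma\big)^{1/2},
$$

where we used $b<b_c$ and $M_n^2\le2\ln n$.

If $K$ exceeds an absolute constant, the first term is at most $c_1\ell^2/4$, and so $\max_\sigma p_\sigma\ge c$. Otherwise $\max_\sigma p_\sigma\ge1/K$ suffices. Finally, $\pi_\sigma=p_\sigma+O(\delta)$ by Section 4.4. ∎

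## 6. Identical assets

Let $\Gamma=1$. At a steady profile in which every asset is volatile, $\nabla^2L=D(\nabla^2F-2I)D$, with $D=\mathrm{diag}(r_\sigma/\rho_\sigma)$.

### 6.1. The symmetric state: proof of Theorem 5(a)

For equal amplitudes $F_\sigma=M_n/K$. So the only non-zero solution is $\rho_\sigma=b_c$. By symmetry and homogeneity, $\nabla^2F$ vanishes on constant vectors, and has the eigenvalue $KF_{11}/(K-1)$ on their orthogonal complement. From (7), and an integration by parts,

$$
\frac{K\rho_1F_{11}}{K-1}=Sn\int y^2\varphi^2\Psi^{n-2}dy,\qquad 2\rho_1=F_1=S(n-1)\int\varphi^2\Psi^{n-2}dy .
$$

Let $X$ be a centred Gaussian of variance $1/2$, and put $B=2\Psi(X)-1$. The profile is stable if and only if

$$
I_n:=\mathbb E\big[(X^2-1+\tfrac1n)(1+B)^{n-2}\big]\le0 .
$$

The Gaussian orthant formula gives $\mathbb EB^2=\frac2\pi\arcsin\frac13=0.2163\ldots$. Integration by parts gives $\mathbb E[(X^2-\frac12)B^2]=\sqrt2/(3\pi)=0.1500\ldots$. Hence $\mathbb E[(X^2-1)B^2]=0.0418\ldots>0$.

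Since $|B|$ increases with $|X|$, also $\mathbb E[(X^2-1)B^{2l}]>0$ for every $l\ge1$. Odd powers of $B$ do not contribute. Therefore

$$
I_n\ge\frac1n-\frac12+\binom{n-2}2\Big(0.0418\ldots+\frac{0.2163\ldots}n\Big),
$$

with equality for $n\le5$.

For $n=2,\dots,7$ the right side is, to two decimals, $0$, $-0.17$, $-0.15$, $-0.04$, $0.13$, $0.37$. The first value is exactly zero. For $n\ge8$ it exceeds $15\times0.04-\frac12>0$. ∎

The case $K=2$, $S=1$ studied in [7] is thus exactly marginal.

### 6.2. Many strategies: proof of Theorem 5(b)

For $S\ge3$ and $b\le2^{-SK}$, inequality (11) would give $M_{SQ}\le2Q\,2^{-SQ}\le1/4$, which is false. So all assets are volatile in every stable profile. By Theorem 3, after relabelling, $\rho$ lies in the box

$$
\mathcal B=\big\{\rho:\ C^{-1}\le2^{S(j-1)}\rho_j/\ell\le C\ \text{ for all }j\big\}.
$$

We show that $F-|\rho|^2$ is strictly concave on $\mathcal B$ when $S$ is large.

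Fix $\rho\in\mathcal B$ and an asset $j$. Write $W=W_+W_-$, where $W_+$ contains the factors with $\tau<j$ and $W_-$ those with $\tau>j$. Put $\kappa=S\sum_{\tau<j}\theta_\tau\le CS2^{-S}$. We have $\varphi/\Psi\le1$ on $[0,\infty)$, while $\Psi\le\frac12$ and $2\varphi\le1$ on $(-\infty,0]$. These bounds give

$$
2^{S(j-1)}W_+'(y)\le\kappa e^{\kappa|y|},\qquad |2^{S(j-1)}W_+(y)-1|\le\kappa|y|e^{\kappa|y|}.
$$

If $j=K$, then $W_-\equiv1$. Otherwise $W_-$ is a distribution function with second moment at most $S\sum_{\tau>j}\theta_\tau^{-2}\le CS4^{-S}$. Splitting at $y_0=2^{-S/2}$ and using Chebyshev's inequality,

$$
\mathbb E[1-W_-(Y)]\le\Psi(y_0)^S+CS4^{-S}/y_0^2\le CS2^{-S}.
$$

The formulas (7) can be written as $p_j=\mathbb EW(Y)$, $F_j=\mathbb E[YW(Y)]$ and $\rho_jF_{jj}=\mathbb E[Y^2W'(Y)]$. Using $f\le S\varphi$ and the Cauchy–Schwarz inequality, we obtain

$$
2^{S(j-1)}p_j=1+O(S^22^{-S}),\qquad 2^{S(j-1)}F_j=M_S+O(S2^{-S/2}). \tag{12}
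$$

Similarly,

$$
\rho_jF_{jj}\le\mathbb E[Y^2W_+'(Y)]+\int y^2fW_+\,dW_-\le CS^22^{-S}\,2^{-S(j-1)}.
$$

Hence $F_{jj}\le CS^22^{-S}$ throughout $\mathcal B$.

Differentiating $F_j=\mathbb E[YW(Y)]$ shows that $F_{j\tau}\le0$ for $\tau\ne j$. Homogeneity gives $(\nabla^2F)\rho=0$. So $(\rho_j\rho_\tau F_{j\tau})$ is a graph Laplacian, and is bounded above by twice its diagonal. For $S\ge S_0$ we conclude that $\nabla^2F\preceq I$ on $\mathcal B$.

The function $F-|\rho|^2$ therefore has at most one critical point in the convex set $\mathcal B$, and the corresponding profile is strictly stable. A stable profile exists, because $L$ attains its maximum. Its amplitudes are distinct, so its permutations give exactly $K!$ stable profiles. The asymptotic formulas follow from (12), from $F_j=2\rho_j$, and from $b/\rho_j\le C2^{-S}$. ∎

## 7. Summary and outlook

For small $\alpha$ and Gaussian initial biases, the steady states of the canonical $K$-asset batch MG are described by one amplitude per asset. The amplitudes determine the volatilities, the market shares and the strategy frequencies over finite windows. In a stable state the shares of the volatile assets fall by a factor $2^{-S}$ per rank, up to absolute constants. For identical assets, their number is at most logarithmic in the inverse strength of the initial biases.

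Three limitations remain. First, the threshold on $\alpha$ depends on the other parameters, and we do not know whether the hierarchy extends up to the ergodic transition. Second, for $\Gamma=1$ outside the range of Theorem 5(b), we have not excluded degenerate stable profiles. At such a profile we prove the full rank law only on intervals whose length diverges as $\alpha\to0$, although the condensation of Corollary 4 is permanent. Third, we control the lengths of the vectors $w_\sigma$ at all times but not their directions, so the pair of options used by a given agent may change slowly. The grand-canonical and on-line games are natural next cases.
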